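\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GL}{\operatorname{GL}}

\title{Quantum tomography of pure boson and fermion states\\ from few one-body observables.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ identical particles in $n$ modes, measured by applying an $n\times n$ unitary to the modes and counting particles, without ancillas. Let $\kappa=\min(N,n-1)$ for bosons and $\kappa=\min(N,n-N)$ for fermions. We prove that, almost surely, the exact outcome distributions of $O(\kappa^2)$ Haar random unitaries for fermions, or $O(\kappa^3\log(\kappa+1))$ for bosons, distinguish all pure states. With the same number of suitably chosen unitaries, PhaseLift recovers every pure state. At least $\kappa+1$ unitaries are necessary. We do not bound the sensitivity to noise from above, and we show that for bosons it is exponentially large in $\kappa$ for every choice of unitaries.
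\end{abstract}

\section{Introduction}

Voroninski \cite{Vor} showed that a fixed pure state $x\in\C^d$ can be recovered, with high probability, from its outcome distributions in a bounded number of Haar random orthonormal bases. If $\cA$ sends a matrix to the list of its diagonals in those bases, the state is found by the PhaseLift program of \cite{CSV},
\begin{equation}\label{eq:pl}
\begin{array}{ll}
\text{minimize} & \quad \tr(X)\\
\text{subject to} & \quad \cA(X)=\cA(xx^*),\quad X\succeq0 .
\end{array}
\end{equation}
Behind this result lies Wright's problem: how many observables are needed to distinguish all pure states? When every basis is available, the answer is four for all $d\ge3$ \cite{HMW,MV,Jam,CHST,HK}. Five explicit bases make \eqref{eq:pl} exact for every $x$ \cite{CHKST}, and a bounded number of random bases gives uniformly good Fisher information \cite{XYZ}.

The motivation in \cite{Vor} was to move towards measurements that can be physically realized. An arbitrary basis is realizable for one photon in $n$ modes, by an interferometer with $O(n^2)$ beam splitters. With $N$ photons in the same interferometer, the dimension of the state space can be exponential while the number of controls stays at $n^2$. The same is true of electrons or cold fermionic atoms under orbital rotations. The results above say nothing about these systems, and protocols for qubit registers such as \cite{CK} use gates that are not available here. We study Wright's problem in this setting.

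Fix $n\ge2$ and $N\ge1$. The state space and the parameter that will govern the answer are
\[
\begin{array}{lll}
\text{bosons:}& V=\Sym^N\C^n, & \kappa=\min(N,n-1),\\[2pt]
\text{fermions }(N<n):& V=\Lambda^N\C^n, & \kappa=\min(N,n-N).
\end{array}
\]
We write vectors and matrices in the orthonormal occupation number basis. It is indexed by the set $\Omega$ of configurations $\mu\in\mathbb Z_{\ge0}^n$ with $|\mu|=\sum_i\mu_i=N$, where $\mu_i\le1$ for fermions. Put $d=|\Omega|$ and note that $d\ge2^\kappa$. A matrix $g\in\GL_n(\C)$ acts on $V$ by $\Gamma(g)$, the restriction of $g^{\otimes N}$. For $U\in\U(n)$ put $x^U=\Gamma(U)x$ and $X^U=\Gamma(U)X\Gamma(U)^*$. The settings $U_1,\dots,U_r\in\U(n)$ define the measurement operator
\[
\cA(X)=\big(\diag X^{U_l}\big)_{l=1}^r .
\]
Each setting measures a one-body observable with simple spectrum, namely a generic linear combination of the output occupation numbers.

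Banchi, Kolthammer and Kim \cite{BKK} proved that finitely many settings determine all mixed states of bosons, and Low \cite{Low} proved that these measurements are complete for fermions. For mixed states at least $d+1$ settings are needed, by a dimension count. The number can be lowered by adding vacuum modes \cite{BKK}, which we do not allow. Small numbers of settings are known for restricted classes of pure states, such as Slater determinants \cite{AG}, or almost all states of a spin, which is the case of two bosonic modes \cite{AW}. For all pure states, with $N$ proportional to $n$, we know of no earlier subexponential bound. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $r_0=C\kappa^2$ for fermions and $r_0=C\kappa^3\log(\kappa+1)$ for bosons.
\begin{enumerate}
\item[(a)] If $r\ge r_0$ and $U_1,\dots,U_r$ are independent and Haar distributed on $\U(n)$, then almost surely $\cA(xx^*)$ determines $x$ up to a global phase, simultaneously for all $x\in V$.
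\item[(b)] If $r\ge r_0$, there is a nonempty open set of tuples in $\U(n)^r$ for which, for every $x\in V$, the matrix $xx^*$ is the only feasible point of \eqref{eq:pl}.
\item[(c)] If $r\le\kappa$, every choice of settings leaves two orthogonal pure states undistinguished.
\end{enumerate}
\end{theorem}

Thus a number of settings polylogarithmic in $d$ always suffices. The bound is independent of the number of modes when $N$ is fixed, and independent of the number of particles when $n$ is fixed. Along a sequence of such systems, a bounded number of settings suffices if and only if $\kappa$ is bounded.

The usual covering and dimension arguments do not apply, because the settings have far fewer parameters than the state. We work instead with settings that are infinitesimally close to one another, a device used for spins by Weigert \cite{Wei}. Let $d\Gamma$ be the derivative of $\Gamma$ at the identity. A \emph{scheme} is a finite list of unitaries $U$, called \emph{frames}, each with a finite list of complex $n\times n$ matrices $K$, called \emph{probes}. Its \emph{cost} is the number of frames plus twice the number of probes. A matrix $X$ on $V$ is \emph{invisible} to the scheme if
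\[
\diag X^U=0\qquad\text{and}\qquad \diag\,[d\Gamma(K),X^U]=0
\]
for every frame $U$ and each of its probes $K$. Let $\cC$ be the closed cone consisting of all complex matrices of rank at most two together with all Hermitian matrices with at most one negative eigenvalue.

We will use two standard facts about algebraic sets. The projection of a Zariski closed set along a projective factor is Zariski closed. A proper Zariski closed subset of $\GL_n(\C)^r$ meets $\U(n)^r$ in a Haar null set.

\begin{lemma}\label{lem:key}
Suppose that no nonzero element of $\cC$ is invisible to some scheme of cost at most $r$. Then the conclusions of (a) and (b) hold with $r$ settings.
\end{lemma}

\begin{proof}
Write each probe as $H_1+iH_2$ with $H_1,H_2$ Hermitian. Take as settings the frames $U$ and the corresponding matrices $e^{i\varepsilon H_a}U$. The kernel of $\cA$ is then the common kernel of the maps
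\[
X\mapsto\diag X^U,\qquad X\mapsto\varepsilon^{-1}\diag\big(X^{e^{i\varepsilon H_a}U}-X^U\big).
\]
As $\varepsilon\to0$ the second map tends to $X\mapsto i\diag[d\Gamma(H_a),X^U]$. The matrices of norm one in $\cC$ form a compact set, so $\ker\cA\cap\cC=\{0\}$ for all small $\varepsilon>0$. This persists if we perturb the settings slightly or add more of them. If $\rho\succeq0$ then $\rho-xx^*\in\cC$, which proves (b).

For (a) we complexify, as in \cite{CEHV}. Consider the tuples $(g_l)\in\GL_n(\C)^r$ for which some $X\ne0$ of rank at most two satisfies $\diag(\Gamma(g_l)X\Gamma(g_l)^{-1})=0$ for all $l$. They form a Zariski closed set, and we have just found a tuple outside it. Hence, almost surely, $\ker\cA$ contains no nonzero matrix $xx^*-yy^*$.
\end{proof}

In Section 2 we attach $O(\kappa)$ probes to a frame. An invisible matrix then yields two independent vectors whose coordinatewise ratio is locally constant away from a set of zeros. The difficulty is that these zeros can disconnect $\Omega$. For fermions we overcome it with $O(\kappa)$ frames on an algebraic curve whose monodromy permutes the configurations transitively. Bosonic configurations have no such symmetry, and we use an uncertainty principle for Haar frames together with a Poincar\'e inequality. Throughout, $C$ and $c$ denote positive absolute constants.

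\section{Coherences from weak couplings}

For $i\neq j$, an \emph{$\{i,j\}$-string} is a maximal set of configurations that agree outside the modes $i$ and $j$. We write $E_{ij}$ for the matrix units and $e_i$ for the coordinate vectors.

\subsection{Hopping along a sparse graph}

There is an absolute constant $\Delta$ such that, for every $n\ge2$, some graph $\cG$ on the $n$ modes has degrees at most $\Delta$ and satisfies:
\begin{enumerate}
\item[(G1)] For each nonempty set $Y$ of modes, the subgraph induced on $Y$ has a component containing all but at most $n/50$ vertices of $Y$.
\item[(G2)] For all $f\in\R^n$, $\ \sum_{i<j}(f_i-f_j)^2\le n\sum_{\{i,j\}\in\cG}(f_i-f_j)^2$.
\end{enumerate}
For bounded $n$ take the complete graph. For large $n$ take a regular graph of large constant degree $D$ whose nontrivial adjacency eigenvalues have modulus at most $D/200$, which exists by \cite{Fri}. The spectral gap gives (G2). By the expander mixing lemma, any two disjoint sets of at least $n/100$ vertices are joined by an edge. If (G1) failed, we could collect components until their union first had $n/100$ vertices, and more than $n/100$ vertices of $Y$ would remain. This is a contradiction. The use of expanders to propagate relative phases comes from \cite{ABFM}.

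Two configurations are \emph{adjacent} if one arises from the other by moving one particle along an edge of $\cG$. Choose distinct nonzero numbers $\omega_{ij}$, one for each ordered pair $(i,j)$ with $\{i,j\}\in\cG$. The \emph{hopping cluster} at $U$ is the frame $U$ with the probes
\[
K_m=\sum_{(i,j)}\omega_{ij}^mE_{ij},\qquad 0\le m<2\Delta N .
\]
Its cost is $1+4\Delta N$.

\begin{lemma}\label{lem:hop}
Let $Y$ be any matrix on $V$.
\begin{enumerate}
\item[(i)] If $i\ne j$ and $\diag[d\Gamma(E_{ij}),Y]=0$, then $Y_{\mu\nu}=0$ whenever $\nu=\mu+e_i-e_j$.
\item[(ii)] If $\diag[d\Gamma(K_m),Y]=0$ for all $m$, then $Y_{\mu\nu}=0$ for all adjacent $\mu,\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu^\pm=\mu\pm(e_i-e_j)$. If $\mu,\mu^+\in\Omega$, the entry $a_\mu=d\Gamma(E_{ij})_{\mu^+\mu}$ is nonzero, and we set $I(\mu)=a_\mu Y_{\mu\mu^+}$. Otherwise set $I(\mu)=0$. Then
\begin{equation}\label{eq:current}
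[d\Gamma(E_{ij}),Y]_{\mu\mu}=I(\mu^-)-I(\mu).
\end{equation}
Under the hypothesis of (i), $I$ is constant along each string. It is zero at the end of the string, which proves (i).

For fixed $\mu$, the quantity \eqref{eq:current} vanishes unless $i$ or $j$ is occupied. So it is nonzero for at most $2\Delta N$ ordered edges $(i,j)$. The hypothesis of (ii) is a Vandermonde system for these quantities, and they all vanish. Now apply (i).
\end{proof}

\subsection{Two bosonic modes}

When $N$ is much larger than $n$ we need to control whole strings. A string whose two modes hold $m$ bosons spans a copy of $\Sym^m\C^2$. On it act the spin matrices $J_x,J_y,J_z$, with $J_z$ diagonal and $J_x,J_y$ tridiagonal. A real rotation of the two modes by the angle $\theta/2$ acts by the real orthogonal matrix $R_\theta=e^{-i\theta J_y}$.

\begin{lemma}\label{lem:two}
For each $m\ge0$, all but finitely many $\theta\in[0,2\pi)$ have the following property. If a complex matrix $Y$ on $\Sym^m\C^2$ has rank at most two, and both $Y$ and $R_\theta YR_\theta^{-1}$ vanish on the three central diagonals, then $Y=0$.
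\end{lemma}

\begin{proof}
Both matrices have zero trace against the tridiagonal matrices $J_z^k$ and $J_z^kJ_y$. Put $J_\pm=J_z\pm iJ_x$, so that $[J_y,J_\pm]=\pm J_\pm$. With $q=e^{i\theta}$, the matrix $Y'=R_{\theta/2}YR_{\theta/2}^{-1}$ therefore satisfies
\begin{equation}\label{eq:q}
\tr\big(Y'(J_\pm+qJ_\mp)^kJ_y^a\big)=0,\qquad 0\le k\le m,\quad a=0,1 .
\end{equation}
The set of $q\in\C$ for which \eqref{eq:q} has a nonzero solution of rank at most two is Zariski closed. To see that it is finite, we show that it omits $q=0$, by an argument from \cite{CMW,HMW}.

In an eigenbasis of $J_y$, each $J_\pm^k$ is supported on one diagonal and has no zero entry there. Every diagonal arises in this way, and the eigenvalues of $J_y$ are distinct. So for $q=0$, the equations force each nonzero diagonal of $Y'$ to have at least three nonzero entries. Three such entries on the uppermost nonzero diagonal would give an invertible triangular $3\times3$ submatrix. Hence $Y'=0$.
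\end{proof}

Fix $\theta$ that works for all $m\le N$. For $2\le j\le n$, let $B_j\in\U(n)$ rotate the modes $1$ and $j$ by $\theta/2$. The \emph{splitting cluster} at $U$ has the frames $U,B_2U,\dots,B_nU$. For each $j$, the probes $E_{1j}$ and $E_{j1}$ are attached both to $U$ and to $B_jU$. Its cost is at most $9n$.

\subsection{A locally constant ratio}

The \emph{cells} of a hopping cluster are the pairs of adjacent configurations. The cells of a splitting cluster are the $\{1,j\}$-strings.

\begin{lemma}\label{lem:ratio}
Suppose that a nonzero $X\in\cC$ is invisible to clusters at $U_1,\dots,U_L$, where $L\geq1$. Then there are linearly independent $x,y\in V$ and a nonzero $\xi\in V$ with the following property. Put
\[
Z_l=\{\mu:\ y^{U_l}_\mu\,\xi^{U_l}_\mu=0\},\qquad h_l(\mu)=x^{U_l}_\mu/y^{U_l}_\mu\quad(\mu\notin Z_l).
\]
Then $h_l$ is constant on $S\setminus Z_l$, for every $l$ and every cell $S$.
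\end{lemma}

\begin{proof}
We omit the superscript $U_l$ when taking coordinates. Suppose first that $X$ has rank at most two. Write $X=x\xi^*+y\eta^*$ with $x,y$ independent and $\xi\ne0$, allowing $\eta=0$. The $S\times S$ block of $X$ vanishes for every cell $S$. For a hopping cluster this follows from Lemma \ref{lem:hop}(ii). For a splitting cluster it follows from Lemmas \ref{lem:hop}(i) and \ref{lem:two}, since $\Gamma(B_j)$ acts by $R_\theta$ on each $\{1,j\}$-string. Therefore $h_l(\nu)=-\bar\eta_\mu/\bar\xi_\mu$ for all $\mu,\nu\in S\setminus Z_l$.

Suppose next that $X$ is Hermitian with at most one negative eigenvalue. Since $X\neq0$ has trace zero, $X=\rho-yy^*$ with $\rho\succeq0$, $\rho\ne0$, $y\ne0$ and $\rho y=0$. Choose $x\ne0$ with $xx^*\preceq\rho$, so that $x\perp y$, and put $\xi=y$. If the principal block of $X$ on $\{\mu,\nu\}$ vanishes in some frame, then $xx^*\preceq yy^*$ on that block. Hence $x_\mu y_\nu=x_\nu y_\mu$ in that frame. This settles the hopping cluster.

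For a splitting cluster and a $\{1,j\}$-string $S$, consider $Y=x_Sy_S^T-y_Sx_S^T$. The frames $U_l$ and $B_jU_l$ show that $Y$ and $R_\theta YR_\theta^T$ vanish on the three central diagonals. Since $R_\theta^T=R_\theta^{-1}$, Lemma \ref{lem:two} gives $Y=0$.
\end{proof}

\section{Fermions}

We identify configurations with $N$-element sets of modes. By Jacobi's identity for complementary minors, exchanging occupied and empty modes turns the action of $U$ on $\Lambda^N\C^n$ into that of $\bar U$ on $\Lambda^{n-N}\C^n$, up to fixed signs and the factor $\det U$. So we may assume that $N\le n/2$, and then $\kappa=N$.

\subsection{A curve of frames}

For real numbers $a_1<\dots<a_n$ and $b_1,\dots,b_n>0$, define the polynomials
\[
Q(z)=\prod_k(z-a_k),\qquad P(z)=\sum_k\frac{b_kQ(z)}{z-a_k},\qquad u_k(z)=\frac{\sqrt{b_k}\,Q(z)}{z-a_k}.
\]
The function $P/Q$ is strictly decreasing on each real interval without poles. Hence, for real $t$, the monic polynomial $Q-tP$ has $n$ distinct real roots $z_1(t),\dots,z_n(t)$. The $u_k$ have no common zero, and
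\[
\sum_ku_k(z)u_k(w)=\frac{P(z)Q(w)-P(w)Q(z)}{w-z}.
\]
So the vectors $(u_k(z_i(t)))_k$, once normalized, are the rows of an orthogonal matrix $U(t)$. Related bases, built from orthogonal polynomials, appear in \cite{Jam,CHST}.

We choose the parameters so that continuing the roots along loops in the complex $t$-plane produces every permutation of them. This is possible for the following reason. Among rational functions of degree $n$, those with $2n-2$ distinct critical values form a nonempty Zariski open set. Each of them has the form $\sum_kb_k/(z-a_k)$ with complex parameters, after composition with a M\"obius map. The real parameters allowed above are Zariski dense, so a generic choice of them gives such a function. Its monodromy group is transitive and generated by transpositions, and is therefore the full symmetric group.

Let $W$ be a polynomial in $k\le n$ variables. For real $t$, let $p_W(t)$ be the fraction of ordered $k$-tuples of distinct roots of $Q-tP$ at which $W$ vanishes.

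\begin{lemma}\label{lem:norm}
Suppose that $W$ has degree at most $D_i$ in its $i$th variable. Then either $p_W(t)=1$ for all real $t$, or
\[
\sum_{t\in\R}p_W(t)\le\frac{D_1+\dots+D_k}{n}.
\]
\end{lemma}

\begin{proof}
Let $F(t)$ be the product of the values of $W$ over all $M=n!/(n-k)!$ tuples. It is a symmetric polynomial in the roots, and hence a polynomial in $t$. As $|t|\to\infty$, one root is $O(|t|)$ and the others converge to the $n-1$ roots of $P$. The large root occupies a given position in $M/n$ tuples. Thus $\deg F\le M\sum_iD_i/n$.

The roots are analytic near each real $t$, so $F$ vanishes there to order at least $Mp_W(t)$. This gives the inequality if $F\not\equiv0$. If $F\equiv0$, then one factor vanishes identically near $t=0$. The monodromy is transitive on tuples, so by analytic continuation all factors vanish identically.
\end{proof}

\subsection{Behavior of the ratio along the curve}

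Take any $L=7N$ distinct real numbers $t_l$, and place a hopping cluster at each $U_l=U(t_l)$. The cost is $7N(1+4\Delta N)=O(\kappa^2)$. Suppose that a nonzero element of $\cC$ is invisible, and take $x,y,\xi$ from Lemma \ref{lem:ratio}.

To $v\in V$ associate the polynomial
\[
\tilde v(w_1,\dots,w_N)=\sum_{S\in\Omega}v_S\det\big(u_k(w_i)\big)_{i\le N,\,k\in S},
\]
which has degree at most $n-1$ in each variable. Its values at tuples of distinct roots of $Q-tP$ are the coordinates of $v^{U(t)}$, up to nonzero factors independent of $v$. If $v\ne0$ these coordinates are not all zero, so Lemma \ref{lem:norm} gives $\sum_tp_{\tilde v}(t)\le N$. In particular, the numbers $\zeta_l=|Z_l|/d$ satisfy
\begin{equation}\label{eq:zeta}
\sum_l\zeta_l\le2N .
\end{equation}

With $w'=(w_1,\dots,w_{N-1})$, consider the polynomial in $N+1$ variables
\[
W(w',z,w)=\tilde x(w',z)\,\tilde y(w',w)-\tilde x(w',w)\,\tilde y(w',z).
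\]
Its partial degrees sum to at most $2N(n-1)$. We bound $p_W(t_l)$ from below.

Fix a set $T$ of $N-1$ modes, and let $Y_T=\{i\notin T:T\cup\{i\}\notin Z_l\}$. By Lemma \ref{lem:ratio}, the function $i\mapsto h_l(T\cup\{i\})$ is constant on each component of the subgraph of $\cG$ induced on $Y_T$. By (G1), it is constant on a subset $Y_T'$ that omits at most $n/50$ points of $Y_T$. There are more than $n/2$ modes outside $T$. So if $T$ and then $i\notin T$ are chosen uniformly, the probability that $i\notin Y_T'$ is at most $\zeta_l+1/25$. The polynomial $W$ vanishes at the roots indexed by $(T,i,j)$ whenever $i,j\in Y_T'$. A union bound and \eqref{eq:zeta} give
\[
\sum_lp_W(t_l)\ge\sum_l\Big(\frac{23}{25}-2\zeta_l\Big)\ge\frac{161}{25}N-4N>2N .
\]
By Lemma \ref{lem:norm}, $p_W(t)=1$ for every real $t$.

For all but finitely many real $t$, the vector $y^{U(t)}$ has no zero coordinate. At such a $t$, the ratio $x^{U(t)}_S/y^{U(t)}_S$ is unchanged when one element of $S$ is replaced by another mode. It is therefore constant on $\Omega$, which contradicts the independence of $x$ and $y$. Lemma \ref{lem:key} now proves parts (a) and (b) of Theorem \ref{thm:main} for fermions.

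\section{Bosons}

\subsection{Intersections of random translates}

\begin{lemma}\label{lem:avg}
For any subspaces $F_1,\dots,F_L$ of $V$ there are $U_1,\dots,U_L\in\U(n)$ such that
\[
\dim\bigcap_l\Gamma(U_l)F_l\le d\prod_l\frac{\dim F_l}{d}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_F$ denote the orthogonal projection onto $F$. For any two subspaces,
\[
\dim(F\cap\Gamma(U)F')\le\tr\big(\Pi_F\,\Gamma(U)\Pi_{F'}\Gamma(U)^*\big).
\]
Since $\Gamma$ is irreducible, Schur's lemma shows that the Haar average of the right side is $\dim F\dim F'/d$. Choose the $U_l$ one at a time.
\end{proof}

Subspaces of codimension $\delta d$ can thus be made to intersect trivially with about $\delta^{-1}\log d$ translates. We need to replace $\log d$ by a function of $\kappa$ alone. The idea is to turn a single vector in the intersection into a large subspace of a slightly larger state space. Put
\[
L(\delta)=\big\lceil 3\delta^{-1}\kappa\log(\kappa+1)\big\rceil .
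\]

\begin{lemma}\label{lem:unc}
Let $0<\delta\le1$ and $L\ge L(\delta)$. If $F_1,\dots,F_L\subset V$ have codimension at least $\delta d$, then $\bigcap_l\Gamma(U_l)F_l=\{0\}$ for Haar almost every $(U_1,\dots,U_L)$.
\end{lemma}

\begin{proof}
Suppose not. A nontrivial intersection is a Zariski closed condition, so
\begin{equation}\label{eq:meet}
\bigcap_l\Gamma(g_l)F_l\ne\{0\}\qquad\text{for all }g_1,\dots,g_L\in\GL_n(\C).
\end{equation}
Let $M=\max(N,n-1)$ and $k=\lfloor M/\kappa\rfloor$. We have $d=\binom{M+\kappa}{\kappa}$. Put $d'=\binom{M+k+\kappa}{\kappa}$ and $d''=\binom{k+\kappa}{\kappa}$. Then
\[
\frac{d'}{d}=\prod_{i=1}^\kappa\frac{M+k+i}{M+i}\le e,\qquad
\frac{d''}{d'}=\prod_{i=1}^\kappa\frac{k+i}{M+k+i}\ge(\kappa+1)^{-\kappa}.
\]
We will construct subspaces $F_l'$ of codimension at least $\delta d$ in a bosonic space of dimension $d'$, such that every intersection of unitary translates of $F_1',\dots,F'_L$ has dimension at least $d''$. Lemma \ref{lem:avg} in that space then gives $(\kappa+1)^{-\kappa}\le(1-\delta/e)^L$, which is false for $L\ge L(\delta)$.

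Regard $V$ as the space of forms of degree $N$ in variables $w_1,\dots,w_n$. Call a subspace \emph{stable} if it is spanned by a set of monomials that is closed under replacing a factor $w_j$ by $w_i$ with $i<j$. These are the subspaces fixed by the upper triangular group \cite[\S15.9]{Eis}. By Borel's fixed point theorem, the closure of the $\GL_n(\C)$-orbit of any subspace in the Grassmannian contains a stable subspace.

\emph{The case $\kappa=n-1$: adding particles.} Property \eqref{eq:meet} passes to orbit closures, so we may assume that each $F_l$ is stable. Let $F_l'\subset\Sym^{N+k}\C^n$ be spanned by the products of elements of $F_l$ with forms of degree $k$. Let $m$ be a monomial of degree $N$ with $mw_n^k\in F_l'$. Then some monomial $m'\in F_l$ divides $mw_n^k$. We obtain $m$ from $m'$ by replacing factors $w_n$ by earlier variables, so $m\in F_l$. Hence the codimension of $F_l'$ is at least that of $F_l$. If $v\ne0$ lies in $\bigcap_l\Gamma(U_l)F_l$, then $\bigcap_l\Gamma(U_l)F_l'$ contains $v\cdot\Sym^k\C^n$, which has dimension $d''$.

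\emph{The case $\kappa=N$: adding modes.} Let $\pi:\C^{n+k}\to\C^n$ be a coordinate projection. Let $F_l'\subset\Sym^N\C^{n+k}$ be the preimage of $F_l$ under the induced surjection, so that the codimensions agree. Given $U_l\in\U(n+k)$, put $F_0=\bigcap_l\Gamma(U_l)F_l'$. For a generic linear injection $\iota:\C^n\to\C^{n+k}$, all the maps $\pi U_l^{-1}\iota$ are invertible. Applying \eqref{eq:meet} to their inverses shows that $F_0$ meets $\Sym^N(\iota\C^n)$ nontrivially. By closedness this holds for every injection $\iota$.

This property of $F_0$ passes to its orbit closure, and so holds for a stable subspace of the same dimension. That subspace must contain a monomial in $w_{k+1},\dots,w_{k+n}$. By stability it contains every monomial of degree $N$ in $w_1,\dots,w_{k+1}$. Thus $\dim F_0\ge d''$.
\end{proof}

\subsection{Behavior of the ratio in one frame}

Give $\Omega$ the uniform probability measure, and let $\|\cdot\|$ be the corresponding $L^2$ norm. We need two Poincar\'e inequalities. The first is Morris's theorem \cite{Mor} that the constant rate zero range process on the complete graph has relaxation time $O((1+N/n)^2)$. Explicitly, for all $f:\Omega\to\R$,
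\[
\Var f\le C\Big(1+\frac Nn\Big)^2\frac1{nd}\sum_{|\nu|=N-1}\ \sum_{i<j}\big(f(\nu+e_i)-f(\nu+e_j)\big)^2 .
\]
Applying (G2) for each $\nu$, as in \cite{HS}, we obtain
\begin{equation}\label{eq:P1}
\Var f\le\frac Cd\sum_{\mu,\mu'\text{ adjacent}}\big(f(\mu)-f(\mu')\big)^2\qquad\text{if }N\le n .
\end{equation}

For the second inequality, let $D_{ij}f$ be $f$ minus its average over $\{i,j\}$-strings. Each $D_{ij}$ is an orthogonal projection. The following argument is Caputo's \cite{Cap}, specialized to our measure.

\begin{lemma}\label{lem:P2}
For all $N$ and $n$, $\ \Var f\le\frac3{n+1}\sum_{i<j}\|D_{ij}f\|^2$.
\end{lemma}

\begin{proof}
For $n=2$ there is equality. Let $n=3$. The conditional expectation of $\varphi(\mu_1)$ given $\mu_2=a$ is the average $(A\varphi)(a)$ of $\varphi$ over $\{0,\dots,N-a\}$. The self-adjoint operator $A$ maps $a^j$ to a polynomial with leading term $(-a)^j/(j+1)$. Its eigenvalues on functions of mean zero are therefore $\lambda_j=(-1)^j/(j+1)$, for $1\le j\le N$.

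The operator $3-\sum D_{ij}$ is the sum of the conditional expectations given $\mu_1$, $\mu_2$ and $\mu_3$. On functions of mean zero, its nonzero spectrum is that of the $3\times3$ block matrix with the identity on the diagonal and $A$ elsewhere. The eigenvalues of that matrix are $1+2\lambda_j$ and $1-\lambda_j$, all at most $5/3$. So $\sum D_{ij}$ has spectral gap at least $4/3$.

For general $n\ge3$ let $H=\sum_{i<j}D_{ij}$, and let $H_T$ be the sum over the pairs inside a triple $T$. Conditioning on the other modes gives $H_T^2\succeq\frac43H_T$. Projections belonging to disjoint pairs commute, so their products are positive semidefinite. Each pair lies in $n-2$ triples, and hence
\[
H^2\succeq\sum_TH_T^2-(n-3)H\succeq\Big(\frac43(n-2)-(n-3)\Big)H=\frac{n+1}3H .
\]
The kernel of $H$ consists of the constants, which proves the lemma.
\end{proof}

From now on we use hopping clusters if $N\le n-1$ and splitting clusters otherwise. In both cases a cluster costs $O(\kappa)$.

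\begin{lemma}\label{lem:giant}
There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $Z\subset\Omega$ have at most $c_0d/\kappa$ elements, and let $h:\Omega\setminus Z\to\C$ be constant on $S\setminus Z$ for every cell $S$. Then $h$ takes one value on at least $3d/4$ configurations.
\end{lemma}

\begin{proof}
Otherwise some union of level sets of $h$ has measure between $1/8$ and $3/4$. Its indicator $f$ has variance at least $7/64$ and is constant on each $S\setminus Z$. With $\zeta=|Z|/d$, it suffices to prove that $\Var f\le C\kappa\zeta$.

For hopping clusters, adjacent configurations with different values of $f$ include one in $Z$. Each configuration has at most $\Delta N=\Delta\kappa$ neighbors, so \eqref{eq:P1} gives the bound.

For splitting clusters, $f$ agrees with a constant in $\{0,1\}$ on each $\{1,j\}$-string except at points of $Z$. Hence $\|D_{1j}f\|^2\le\zeta$. For distinct $i,j\ne1$, let $\tau$ exchange the modes $1$ and $i$. Then $D_{ij}=\tau D_{1j}\tau$ and $\tau f-f=(\tau-1)D_{1i}f$, so
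\[
\|D_{ij}f\|\le\|D_{1j}f\|+2\|D_{1i}f\|\le3\sqrt\zeta .
\]
Lemma \ref{lem:P2} gives $\Var f\le14(n-1)\zeta=14\kappa\zeta$.
\end{proof}

\subsection{Behavior of the ratio across frames}

Let $\delta=c_0/(2\kappa)$ and $L=2L(\delta)+3L(1/2)=O(\kappa^2\log(\kappa+1))$. Place clusters at independent Haar unitaries $U_1,\dots,U_L$. The cost is $O(\kappa^3\log(\kappa+1))$. Almost surely, the following statements hold.
\begin{enumerate}
\item[(U1)] For $\gamma\in\{\delta,1/2\}$ and every $v\ne0$, fewer than $L(\gamma)$ of the vectors $v^{U_l}$ have $\gamma d$ or more zero coordinates.
\item[(U2)] For any $L(1/2)$ disjoint pairs of indices $(l,l')$, and any coordinate subspaces $F_l,F_{l'}$ of dimension at most $d/4$, the subspaces $\Gamma(U_l)^{-1}F_l+\Gamma(U_{l'})^{-1}F_{l'}$ have trivial intersection.
\end{enumerate}
There are finitely many choices of indices and coordinate subspaces, so (U1) follows from Lemma \ref{lem:unc}. For (U2), write each subspace as
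\[
\Gamma(U_l)^{-1}\big(F_l+\Gamma(U_lU_{l'}^{-1})F_{l'}\big).
\]
Conditionally on the products $U_lU_{l'}^{-1}$, these are independent Haar translates of fixed subspaces of dimension at most $d/2$. So Lemma \ref{lem:unc} applies again.

Fix frames satisfying (U1) and (U2). Suppose that a nonzero element of $\cC$ is invisible, and take $x,y,\xi$ from Lemma \ref{lem:ratio}. By (U1) for $y$ and $\xi$, at least $3L(1/2)$ indices satisfy $|Z_l|\le2\delta d$. For each of them, Lemma \ref{lem:giant} gives $\alpha_l\in\C$ such that $(x-\alpha_ly)^{U_l}$ lies in a coordinate subspace $F_l$ of dimension at most $d/4$.

From these indices, remove pairs with $\alpha_l\ne\alpha_{l'}$ for as long as possible. For each such pair, $y$ is a linear combination of $x-\alpha_ly$ and $x-\alpha_{l'}y$. By (U2), fewer than $L(1/2)$ pairs are removed. More than $L(1/2)$ indices remain, and they share one value $\alpha$. The nonzero vector $x-\alpha y$ then violates (U1) with $\gamma=1/2$. Lemma \ref{lem:key} now proves parts (a) and (b) of Theorem \ref{thm:main} for bosons.

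\section{Obstructions related to Wright's conjecture}

\subsection{No bounded number of settings suffices}

We prove part (c). Let $1\le r\le\kappa$, and put $a_l=U_l^*e_1$.

For bosons, choose $b\ne0$ orthogonal to all the $a_l$, which is possible since $r<n$. Take the symmetric products $x=b^N$ and $y=a_1\cdots a_r\,b^{N-r}$. For fermions, let $x$ be the exterior product of a basis of an $N$-dimensional subspace orthogonal to all the $a_l$. Let $y$ be the exterior product of a basis of an $N$-dimensional subspace containing them. Both subspaces exist since $r\le\min(N,n-N)$.

In either case, $x^{U_l}$ is supported on $\{\mu_1=0\}$ and $y^{U_l}$ on $\{\mu_1\ge1\}$, for every $l$. After normalizing $x$ and $y$, the orthogonal states $(x\pm y)/\sqrt2$ have the same outcome distributions. This completes the proof of Theorem \ref{thm:main}.

\subsection{The restricted isometry property fails for bosons}

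For one particle, \cite{Vor} shows that the $\ell_1$ distance between outcome distributions, averaged over the settings, is at least an absolute constant times the distance between the pure states. For many bosons this cannot be achieved with any number of settings.

\begin{proposition}\label{prop:rip}
For bosons and any settings $U_1,\dots,U_r$, there are orthonormal $x_+,x_-\in V$ with
\[
r^{-1}\|\cA(x_+x_+^*-x_-x_-^*)\|_1\le Ce^{-c\kappa}.
\]
\end{proposition}

\begin{proof}
Let $a,b$ be the first two columns of a Haar unitary, and put $x_\pm=(a^{\otimes N}\pm b^{\otimes N})/\sqrt2$. Let $F=\sum_i|a_i||b_i|\le1$. By Haar invariance and the multinomial theorem, the expectation of the left side is at most $2\,\mathbb EF^N$.

The quantity $G=\sum_i\big||a_i|^2-|b_i|^2\big|$ has mean one, as computed in \cite{Vor}. Indeed, $(|a_i|^2,|b_i|^2)$ is a uniform splitting of a sum of mean $2/n$. Also $G$ is Lipschitz in the Frobenius norm, with an absolute constant. Concentration on $\U(n)$ \cite[Ch.~5]{Mec} therefore gives $\mathbb P(G<1/2)\le Ce^{-cn}$. By the Cauchy--Schwarz inequality, $G^2\le4(1-F^2)$. Hence $\mathbb EF^N\le(15/16)^{N/2}+Ce^{-cn}$, and some choice of $a,b$ satisfies the stated bound.
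\end{proof}

\section{Discussion}

The number of one-body observables needed to distinguish all pure states of identical particles lies between $\kappa+1$ and a fixed polynomial in $\kappa$. The same holds for exact recovery by PhaseLift. We expect the true order to be linear in $\kappa$, but have not proved this.

The settings in part (b) are frames followed by weak couplings of strength $\varepsilon$, and we have not estimated how small $\varepsilon$ must be. For these settings the compactness argument in Lemma \ref{lem:key} also bounds $\|\rho-xx^*\|$ by a multiple of $\|\cA(\rho-xx^*)\|_1$, uniformly in $x$ and $\rho\succeq0$. It gives no value for the multiple, and Proposition \ref{prop:rip} limits what is possible for bosons. Finally, for independent Haar settings part (b) shows only that PhaseLift recovers all pure states with positive probability. Whether it does so with high probability, from polynomially many settings in $\kappa$, is left open.

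\end{document}
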